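# Distributed min-max optimization with low-order local dynamics: one network sweep serves every base load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $N$ devices that minimize the peak, over $S$ time slots, of their average consumption plus a base load. Each device consumes between $0$ and $1$ per slot and obeys arbitrary time-varying convex dynamics with a state of dimension at most $d$. We show that the network has to communicate only once. In a sweep whose length is the diameter of the graph, the nodes share the models of $((d+1)\log S/\varepsilon)^{O(d+1)}\log(2/\delta)$ random devices. Then, with probability $1-\delta$, for all base loads simultaneously, the nodes compute feasible schedules without further messages, and the peak is within an additive $\varepsilon$ of optimal. The proof removes the coupling in time. For fixed $d$ and $\varepsilon$, every price vector has a random encoding with polylogarithmically many bits per slot, to which every device can respond slot by slot, feasibly and almost optimally in expectation. A bound on the order is necessary: for each $\sigma>0$, dynamics of order polylogarithmic in $S$ can require $S^{1-\sigma}$ representative devices.

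## I. Introduction

Flexible electric loads can lower the peak demand of a grid if their schedules are coordinated. Notarnicola, Franceschelli and Notarstefano [1] posed this task as a min-max problem over a peer-to-peer network. They traced its difficulty to a double coupling: the objective ties the devices together, and the local dynamics tie the time slots together. Their dual subgradient algorithm is aimed at problems with many devices and a long horizon.

That algorithm treats the local constraints as arbitrary convex sets. So does the accelerated method of Chen, Graur and Sidford [3], which builds on area convexity [2] and needs about $1/\varepsilon$ local solves per device. These methods call on the devices again whenever the inflexible part of the demand, the base load, changes.

Sampling offers an alternative. For one instance, fixed independently of the sample, stochastic resource allocation has only a logarithmic dependence on the number $S$ of constraints [4], [5]. A reusable model must also be accurate for inputs chosen after it has been seen, as happens when an operator optimizes against it. For general convex functions, such uniform accuracy requires a number of samples linear in the dimension [6]. Sums of norms can be sparsified to $\widetilde O(S/\varepsilon^2)$ terms, even with relative error [7].

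Work on aggregate flexibility seeks reusable models of this kind. It includes virtual batteries [8] and outer and inner polyhedral approximations [9], [10]. Lossless first-order storage can be aggregated exactly [11], and that method has been adapted to thermal loads [12]. Concentration bounds are available for vehicles described by five parameters [13]. We know of no uniform sampling bound sublinear in $S$ for general convex dynamics.

This paper makes three contributions, for convex dynamics of order $d$ and loads in $[0,1]$.

First, we remove the coupling in time (Theorem IV.6). A price vector can be encoded, without knowledge of the devices, into one random label per slot of $((d+1)\log S/\varepsilon)^{O(d+1)}$ bits. Every device has a feasible response whose load in each slot depends on that slot's label alone and whose expected cost is almost optimal. No stability, controllability, smoothness or Slater condition is assumed.

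Second, we give a distributed algorithm that communicates once and then solves the min-max problem, to additive accuracy, for every base load (Theorem IV.7). The number of device models in a message does not depend on $N$. At fixed accuracy and confidence it is polylogarithmic in $S$ for fixed $d$, and it is $S^{o(1)}$ for $d=o(\log S/\log\log S)$.

Third, we show that the order governs this phenomenon (Section V). At constant accuracy, a subfleet that represents the fleet may need $2^{\Omega(d^{1/3})}$ members, and nearly $S$ members once $d$ is polylogarithmic in $S$.

The main tool is a dichotomy. Over any stretch of time, either the past and the future barely interact, or one primal direction and one dual direction persist throughout it. In the second case one state variable can be eliminated. The resulting induction on the order is inspired by Newman's induction on the width of branching programs [14]. We also borrow the link between one-way communication and uniform convergence [15], sampling by smallest tickets [17] and, for the lower bound, the polynomial technique of [16].

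Our upper bounds are asymptotic. The constant in the exponent is large, and we have not tried to optimize it.

Section II collects the tools. Section III states the problem and the algorithm, and Section IV analyzes them. Section V contains examples and lower bounds.

## II. Preliminaries

The letter $C$ denotes absolute constants. The probability simplex in $\mathbb R^S$ is $\mathcal P$. For $\nu\in\mathbb R^S_+$ we write $|\nu|=\sum_s\nu_s$. The *variation* of a finite sequence $(a_u)$ is $\sum_u|a_{u+1}-a_u|$.

### A. Chains and duality

Link $u\in\{1,\dots,S-1\}$ joins slots $u$ and $u+1$. A *chain of order $d$* consists of polytopes $K_1,\dots,K_S$, of any dimensions, and affine maps
$$c_s:K_s\to\mathbb R,\quad y_s:K_s\to[0,1],\quad A_u:K_u\to\mathbb R^d,\quad B_u:K_{u+1}\to\mathbb R^d .$$
The *jump* of $v\in\prod_sK_s$ at link $u$ is $\Delta_u(v)=A_uv_u-B_uv_{u+1}$. If all jumps vanish, $v$ is a *trajectory*, with states $z_u(v)=A_uv_u$. Every chain is required to have a trajectory.

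For a price $\nu\in\mathbb R_+^S$, put $f_\nu(v)=\sum_s(c_s+\nu_sy_s)(v_s)$, and let $V(\nu)$ be the minimum of $f_\nu$ over trajectories. Then
$$0\le V(\nu+\nu')-V(\nu)\le|\nu'|\qquad(\nu,\nu'\ge0). \tag{1}$$
For a multiplier $p=(p_u)$ with $p_u\in\mathbb R^d$, define
$$\mathcal L_s^{\nu,p}(v_s)=(c_s+\nu_sy_s)(v_s)+\langle p_s,A_sv_s\rangle-\langle p_{s-1},B_{s-1}v_s\rangle,\qquad W_\nu(p)=\sum_s\min_{K_s}\mathcal L_s^{\nu,p},$$
omitting terms with link index $0$ or $S$. We have $\sum_s\mathcal L_s^{\nu,p}(v_s)=f_\nu(v)+\sum_u\langle p_u,\Delta_u(v)\rangle$. Linear programming duality gives $V(\nu)=\max_pW_\nu(p)$. In an optimal pair $(v,p)$, each $v_s$ minimizes $\mathcal L_s^{\nu,p}$.

Call a trajectory $v$ *$\lambda$-cheap* if $f_0(v)\le V(0)+\lambda$. Call a multiplier $p$ *$\lambda$-cheap* if $W_0(p)\ge V(0)-\lambda$. An optimal pair for any price with $|\nu|\le\lambda$ is $\lambda$-cheap. This follows from (1), $f_0\le f_\nu$ and $W_0\ge W_\nu-|\nu|$.

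Fix $\lambda$-cheap multipliers $p',p''$ and a $\lambda$-cheap trajectory $v'$, and let $\pi=p''-p'$. For any $v\in\prod_sK_s$ set
$$\mathrm{out}_u(v)=\langle\pi_u,A_uv_u-z_u(v')\rangle,\qquad \mathrm{in}_u(v)=\langle\pi_u,B_uv_{u+1}-z_u(v')\rangle,$$
$$\Gamma(v)=\sum_{p\in(p',p'')}\sum_s\Big(\mathcal L_s^{0,p}(v_s)-\min_{K_s}\mathcal L_s^{0,p}\Big), \tag{2}$$
with $\mathrm{in}_0=\mathrm{out}_S=0$.

**Lemma II.1.** *Every $v\in\prod_sK_s$ satisfies*
$$\sum_{s=1}^S|\mathrm{out}_s(v)-\mathrm{in}_{s-1}(v)|\le\Gamma(v)+4\lambda .$$
*If $v$ is a $\lambda$-cheap trajectory, then $\Gamma(v)\le4\lambda$, and the sequence $\langle\pi_u,z_u(v)-z_u(v')\rangle$ has variation at most $8\lambda$ and absolute value at most $4\lambda$.*

*Proof.* For a trajectory, $\Gamma(v)=2f_0(v)-W_0(p')-W_0(p'')$. This is at most $4\lambda$ if $v$ is $\lambda$-cheap. For any $v$,
$$\mathrm{out}_s(v)-\mathrm{in}_{s-1}(v)=(\mathcal L_s^{0,p''}-\mathcal L_s^{0,p'})(v_s)-(\mathcal L_s^{0,p''}-\mathcal L_s^{0,p'})(v'_s).$$
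Subtract from each Lagrangian its minimum, take absolute values and sum. The result is at most $\Gamma(v)+\Gamma(v')$, which proves the first claim. On a trajectory $\mathrm{in}_u=\mathrm{out}_u$, and this sequence starts and ends at zero. The last claim follows. ∎

### B. Exponential weights and nets

We use Hoeffding's inequality: the mean of $k$ independent variables in $[0,1]$ deviates from its expectation by more than $\varepsilon$ with probability at most $2e^{-2k\varepsilon^2}$.

**Proposition II.2** ([18, Theorem 2.2], rescaled). *Let the entries of $G(1),\dots,G(T)\in\mathbb R^S$ lie in one interval of length $2$. Let $\mu(t)\in\mathcal P$ be given by $\mu_s(t)\propto\exp(\varepsilon\sum_{t'<t}G_s(t'))$. If $T\ge2\varepsilon^{-2}\ln S$, then*
$$\max_s\frac1T\sum_tG_s(t)\le\frac1T\sum_t\langle\mu(t),G(t)\rangle+\varepsilon .$$

**Lemma II.3.** *Let $0<\theta\le1$, $M=(1+2d/\theta)^d$ and $\kappa=(1+\ln M)/\theta$. Every nonempty compact convex $Z\subset\mathbb R^d$ has a subset $\mathcal N$ of at most $M$ points with the following property. If $\Phi:Z\to[0,1]$ is convex and $z\in\mathcal N$ is drawn with probability proportional to $e^{-\kappa\Phi(z)}$, then $\mathbb E\Phi(z)\le\inf_Z\Phi+2\theta$.*

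*Proof.* The case of a single point is trivial. Otherwise, John's theorem [19] gives coordinates on the affine hull of $Z$ in which $\mathbb B\subset Z\subset d\,\mathbb B$, where $\mathbb B$ is the unit ball. Let $\mathcal N$ be a maximal $\theta$-separated subset of $Z$. Comparing volumes gives $|\mathcal N|\le M$.

For each $z\in Z$, some point of $\mathcal N$ has the form $(1-\theta)z+\theta z'$ with $z'\in\mathbb B\subset Z$. Hence $\min_{\mathcal N}\Phi\le\inf_Z\Phi+\theta$. The entropy of the draw equals $\kappa\,\mathbb E\Phi+\ln\sum_{\mathcal N}e^{-\kappa\Phi}$ and is at most $\ln M$. Thus $\mathbb E\Phi\le\min_{\mathcal N}\Phi+\theta$. ∎

## III. Problem Set-up and Distributed Optimization Algorithm

### A. Distributed min-max set-up with local dynamics

There are $N$ nodes on a connected undirected graph, and they know an upper bound $D$ on its diameter. Node $i$ chooses a schedule $x^i\in X_i\subset\mathbb R^S$, where $S\ge2$, and consumes $g_{is}(x^i_s)$ in slot $s$. For a base load $b\in\mathbb R^S$, measured per device, let
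$$P^\star(b)=\min_{x^1\in X_1,\dots,x^N\in X_N}\ \max_s\Big(b_s+\frac1N\sum_{i=1}^Ng_{is}(x_s^i)\Big). \tag{3}$$
For $b=0$ this is the problem of [1], divided by $N$.

**Assumption 1** (order $d$). Each $X_i$ is nonempty and has the form
$$X_i=\{x:\ \exists z_0,\dots,z_S\in\mathbb R^d\text{ with }(z_{s-1},x_s,z_s)\in C_{is}\text{ for all }s\},$$
where the sets $C_{is}$ are compact and convex. Each $g_{is}:\mathbb R\to\mathbb R$ is convex, and $0\le g_{is}(x)\le1$ whenever $(z,x,z')\in C_{is}$.

The data $(C_{is},g_{is})_s$ are the *model* of node $i$. No relation is assumed between different nodes or different slots.

It is convenient to work with loads. Replace $C_{is}$ by the compact convex set
$$\{(z,y,z'):\ \exists x\text{ with }(z,x,z')\in C_{is},\ g_{is}(x)\le y\le1\},$$
and let $Y_i\subset[0,1]^S$ be the resulting convex set of load profiles. For each $y\in Y_i$ there is $x\in X_i$ with $g_{is}(x_s)\le y_s$ for all $s$. By projecting the first and last of these sets, we may assume $z_0=z_S=0$.

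Put $q_i(\mu)=\min_{y\in Y_i}\langle\mu,y\rangle$. As in [1], the minimax theorem gives
$$P^\star(b)=\max_{\mu\in\mathcal P}\Big(\langle\mu,b\rangle+\frac1N\sum_iq_i(\mu)\Big). \tag{4}$$

### B. Algorithm description

Fix $\varepsilon\in(0,1/2]$ and set
$$H=\lceil\log_2S\rceil,\qquad n_0=\lceil S/\varepsilon\rceil,\qquad\theta=\frac{\varepsilon}{2H},\qquad T=\lceil2\varepsilon^{-2}\ln S\rceil .$$
Take $M$ and $\kappa$ from Lemma II.3.

We first define the *response* $r^i(\mu)$ of a device to a price $\mu\in\mathcal P$. Round the price to $\nu_s=\lfloor n_0\mu_s\rfloor$. Then draw a trajectory by bisection, starting from the slot interval $(0,S]$. An interval $I=(u,u']$ whose boundary states $z_u,z_{u'}$ are fixed is treated as follows.

1. If $I$ is a single slot, take the least load compatible with its boundary states.
2. Otherwise let $\bar u=\lfloor(u+u')/2\rfloor$, and let $Z$ be the set of states $z_{\bar u}$ compatible with the boundary states.
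3. For $z\in Z$, define the *score* $\Phi(z)$ as the minimum of $\sum_{s\in I}\nu_sy_s$ subject to the boundary states and $z_{\bar u}=z$, divided by $\nu(I)=\sum_{s\in I}\nu_s$. If $\nu(I)=0$, put $\Phi=0$.
4. Draw $z_{\bar u}$ as in Lemma II.3, with the net chosen from $Z$ by a fixed rule. Then treat both halves of $I$.

The response $r^i(\mu)$ is the expected load profile. It is a deterministic function of the model and the price, and it belongs to $Y_i$ by convexity.

> **Distributed Algorithm: One-Sweep Min-Max** (node $i$)
>
> **Sweep, executed once.** Draw $k$ independent uniform tickets in $[0,1]$ and attach the local model to each. For $D$ rounds, exchange the list with the neighbors, keeping in each of the $k$ positions the smallest ticket seen and its model. Let $i_1,\dots,i_k$ be the owners of the final tickets.
>
> **Scheduling, given $b$, with no communication.**
>
> 1. Set $\tilde b_s=\max\{b_s,\max_{s'}b_{s'}-1\}$, and write $\hat r=\frac1k\sum_{j}r^{i_j}$.
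> 2. For $t=1,\dots,T$, compute $\mu(t)$ as in Proposition II.2, with $G(t)=\tilde b+\hat r(\mu(t))$.
> 3. Output $x^i\in X_i$ with $g_{is}(x_s^i)\le\frac1T\sum_tr_s^i(\mu(t))$ for all $s$, and the estimate $\hat P=\max_s\frac1T\sum_tG_s(t)$.

After the sweep all nodes hold the same models, so they compute the same prices. The indices $i_1,\dots,i_k$ are independent and uniform.

## IV. Algorithm Analysis

We must show that the sampled responses match those of the whole network in every slot and at every price. We first check that responses are almost optimal.

**Lemma IV.1.** *For every $\mu\in\mathcal P$, $\;q_i(\mu)\le\langle\mu,r^i(\mu)\rangle\le q_i(\mu)+2\varepsilon$.*

*Proof.* The first inequality holds because $r^i(\mu)\in Y_i$. Scores are convex and take values in $[0,1]$. By Lemma II.3, fixing the midpoint state of $I$ raises the least attainable $\nu$-cost by at most $2\theta\nu(I)$ in expectation. Intervals at the same level are disjoint, and there are at most $H$ levels of draws. Hence $\langle\nu,r^i(\mu)\rangle\le q_i(\nu)+\varepsilon n_0$. Finally, $\mu-\nu/n_0$ is nonnegative and has total mass at most $\varepsilon$. ∎

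The next three results concern a single chain. They show that its value can be estimated from very little information on the price.

**Definition IV.2.** Let $\lambda>0$ and $0<\gamma\le1$. A set $U$ of links is *$(\lambda,\gamma)$-rigid* if there are $\lambda$-cheap trajectories $v',v''$ and $\lambda$-cheap multipliers $p',p''$ such that
$$\langle p''_u-p'_u,\ z_u(v'')-z_u(v')\rangle\ge\gamma\lambda\qquad\text{for all }u\in U .$$

The empty set is rigid. The definition involves no price, which will allow rigidity to be decided without knowing the price.

**Lemma IV.3** (cutting). *Suppose $U$ is not $(\lambda,\gamma)$-rigid. Let $\nu'\ge0$ be supported on slots $s\le\min U$ and $\nu''\ge0$ on slots $s>\max U$, with $|\nu'|+|\nu''|\le\lambda$. Then*
$$\Theta:=V(\nu'+\nu'')+V(0)-V(\nu')-V(\nu'')$$
*satisfies $|\Theta|\le\gamma\lambda$.*

*Proof.* For $i,j\in\{0,1\}$, let $(v^{ij},p^{ij})$ be an optimal pair for the price $i\nu'+j\nu''$. All four pairs are $\lambda$-cheap. Fix $u\in U$, write $z^{ij}=z_u(v^{ij})$, and set
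$$F^i(v)=\sum_{s\le u}(c_s+i\nu'_sy_s)(v_s),\qquad G^j(v)=\sum_{s>u}(c_s+j\nu''_sy_s)(v_s).$$
Sum the stage Lagrangians on each side of $u$. This shows that, among trajectories, $v^{ij}$ minimizes both $F^i+\langle p_u^{ij},z_u\rangle$ and $G^j-\langle p_u^{ij},z_u\rangle$. Therefore
$$\begin{aligned}
F^1(v^{11})&\ge F^1(v^{10})+\langle p_u^{10},z^{10}-z^{11}\rangle,&
G^1(v^{11})&\ge G^1(v^{01})+\langle p_u^{01},z^{11}-z^{01}\rangle,\\
F^0(v^{00})&\ge F^0(v^{01})+\langle p_u^{01},z^{01}-z^{00}\rangle,&
G^0(v^{00})&\ge G^0(v^{10})+\langle p_u^{10},z^{00}-z^{10}\rangle.
\end{aligned}$$
Adding these gives $-\Theta\le\langle p_u^{10}-p_u^{01},z^{11}-z^{00}\rangle$. Exchanging the two values of $i$ gives $\Theta\le\langle p_u^{00}-p_u^{11},z^{01}-z^{10}\rangle$. Both inequalities hold for every $u\in U$, so $|\Theta|>\gamma\lambda$ would make $U$ rigid. ∎

**Lemma IV.4** (order reduction). *Let $0<h\le1$. Let $s_0\le\dots\le s_m$ be slots with $s_0<s_m$, and suppose each block $U_i=\{s_{i-1},\dots,s_i-1\}$ is $(\lambda,\gamma)$-rigid. Then $d\ge1$, and there are chains of order $d-1$, with values $V_{\alpha\beta}$, such that*
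$$\Big|V(\nu)-\min_\alpha\max_\beta V_{\alpha\beta}(\nu)\Big|\le\frac{192\,mh\lambda}{\gamma^2}$$
*for all $\nu\ge0$ supported on $\{s_0,\dots,s_m\}$ with $|\nu|\le\lambda$. The logarithm of the number of pairs $(\alpha,\beta)$ is at most*
$$\frac{Cm}{\gamma^2h}\ln\frac{11S}{\gamma h}. \tag{5}$$

*Proof.* **Rounding.** Any finite sequence $(a_u)$ is within $h$, term by term, of a sequence in $h\mathbb Z$ with at most three times its variation. To construct it, round the first term to the nearest grid point. Keep that value until the error exceeds $h$, then round again, and so on. Between two roundings $a$ moves by some $l>h/2$, while the rounded sequence moves by at most $l+h\le3l$.

**Construction.** Discard empty blocks. For each remaining block choose witnesses $v',v'',p',p''$ of rigidity. At a link $u\in U_i$, the symbols $p'_u$, $\pi_u$, $\mathrm{in}_u$, $\mathrm{out}_u$ and $\xi_u=z_u(v'')-z_u(v')$ refer to the witnesses of $U_i$. Let $\Gamma^i$ be their function (2). Since $\langle\pi_u,\xi_u\rangle\ge\gamma\lambda$, we have $\xi_u\ne0$ and $d\ge1$.

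Let $U=\bigcup_iU_i$. The indices $\alpha$ and $\beta$ are sequences on $U$:

- $\alpha$ takes values in $h\lambda\mathbb Z\cap[-5\lambda,5\lambda]$ and has variation at most $24\lambda$ on each block;
- $\beta$ takes values in $h\mathbb Z\cap[-5/\gamma,5/\gamma]$ and has variation at most $120/\gamma^2$ on each block.

Each sequence changes value at most $120/(\gamma^2h)$ times per block. Listing the initial values and the position and new value of every change gives (5).

Let $V_{\alpha\beta}(\nu)$ be the minimum of
$$f_\nu(v)+\sum_{u\in U}\langle p'_u+\beta_u\pi_u,\Delta_u(v)\rangle+h\sum_i\Gamma^i(v) \tag{6}$$
over $v\in\prod_sK_s$, subject to $\Delta_u(v)=0$ for $u\notin U$ and
$$\Delta_u(v)\in\mathbb R\xi_u,\qquad|\mathrm{out}_u(v)-\alpha_u|\le h\lambda,\qquad|\mathrm{in}_u(v)-\alpha_u|\le h\lambda\qquad(u\in U). \tag{7}$$
Feasibility depends only on $\alpha$. We discard the infeasible $\alpha$.

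This problem is a chain of order $d-1$. The objective is a sum of affine functions of single stages. Each inequality in (7) involves a single stage, and $\Delta_u\in\mathbb R\xi_u$ amounts to $d-1$ linear equations. To remove the links outside $U$, merge stages $1,\dots,s_0$ into stage $s_0$ and stages $s_m,\dots,S$ into stage $s_m$. Leave trivial stages in the vacated slots, where $\nu$ vanishes.

**Upper bound.** Let $(v^\star,p^\star)$ be an optimal pair for $\nu$. It is $\lambda$-cheap. By Lemma II.1, rounding $\mathrm{in}_u(v^\star)=\mathrm{out}_u(v^\star)$ on each block with step $h\lambda$ gives an admissible $\alpha$ for which $v^\star$ is feasible. For this $\alpha$ and all $\beta$,
$$V_{\alpha\beta}(\nu)\le V(\nu)+4mh\lambda .$$

**Lower bound.** For $u\in U$ define
$$\omega_u=\frac{\langle p_u^\star-p'_u,\xi_u\rangle}{\langle\pi_u,\xi_u\rangle}.$$
Lemma II.1 applies to both numerator and denominator. On each block, $|\omega_u|\le4/\gamma$, and $\omega$ has variation at most $8/\gamma+32/\gamma^2\le40/\gamma^2$. Round $\omega$ with step $h$ to an admissible $\beta$, and let $e=\omega-\beta$. Then $|e_u|\le h$, and $e$ has variation at most $160/\gamma^2$ on each block.

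Take any $\alpha$ and any $v$ feasible for it. Because $\Delta_u\in\mathbb R\xi_u$, we have $\langle p^\star_u,\Delta_u\rangle=\langle p'_u+\omega_u\pi_u,\Delta_u\rangle$. Also $\langle\pi_u,\Delta_u\rangle=\mathrm{out}_u-\mathrm{in}_u$. Hence
$$V(\nu)=W_\nu(p^\star)\le f_\nu(v)+\sum_{u\in U}\langle p'_u+\beta_u\pi_u,\Delta_u\rangle+\sum_{u\in U}e_u(\mathrm{out}_u-\mathrm{in}_u). \tag{8}$$

We bound the last sum on a block $U_i$. Its first link contributes at most $2h^2\lambda$. At the other links, put $w_u=\mathrm{in}_u-\alpha_u$ and write
$$\mathrm{out}_u-\mathrm{in}_u=(\mathrm{out}_u-\mathrm{in}_{u-1})-(\alpha_u-\alpha_{u-1})-(w_u-w_{u-1}).$$
Multiply by $e_u$ and sum. The first term contributes at most $h(\Gamma^i(v)+4\lambda)$, by Lemma II.1. The second contributes at most $24h\lambda$. Since $|w_u|\le h\lambda$, summation by parts bounds the third by $h\lambda(2h+160/\gamma^2)$.

The total for the block is at most $h\Gamma^i(v)+192h\lambda/\gamma^2$. Comparing (8) with (6) gives $V(\nu)\le V_{\alpha\beta}(\nu)+192mh\lambda/\gamma^2$ for every $\alpha$. ∎

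We now view an integer price $\nu\in\mathbb Z_+^S$ with $|\nu|=n$ as $n$ unit *tokens*, located in slots $t(1)\le\dots\le t(n)$. A *probe* is a random sequence of token indices of fixed length. Its *sketch* lists the pair $(j,t(j))$ for each index $j$ of the sequence.

**Proposition IV.5.** *Let $d\ge0$, $n\ge1$, $0<\eta\le1/10$, $0<\delta\le1/2$ and $L=\log_2(2nS)$. There is a probe of length at most $(L/\eta)^{C(d+1)}\ln(2/\delta)$, whose law depends only on $d,S,n,\eta,\delta$, with the following property. Every chain of order $d$ has a function $\hat V$ of the sketch such that, for every $\nu\in\mathbb Z_+^S$ with $|\nu|=n$,*
$$\Pr\big[\,|\hat V-V(\nu)|>10(d+1)\eta n\,\big]\le\delta .$$

*Proof.* We use induction on $d$; the argument includes the base case $d=0$. Put $\gamma=\eta^2/L$. For a token interval $J$, let $\nu_J$ be the price formed by its tokens, and put $V[J]=V(\nu_J)-V(0)\in[0,|J|]$.

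**Step 1: decomposition.** Starting from $(0,n]$, treat a token interval $J=(j_0,j_1]$ of length $\lambda$ as follows. If $\lambda<1/\gamma$, call $J$ a *short leaf*.

Otherwise let $w$ be the power of two with $\gamma\lambda/2<w\le\gamma\lambda$. The *cells* of $J$ are the intervals $(j,j+w]$ with
$$w\mid j,\qquad j\ge j_0+\eta\lambda,\qquad j+w\le j_1-\eta\lambda .$$
There is at least one cell, and there are at most $2/\gamma$. Their union $J^\circ$ is an interval with $|J\setminus J^\circ|\le4\eta\lambda$. The links of the cell $(j,j+w]$ are $\{t(j),\dots,t(j+w)-1\}$.

If the links of every cell form a $(\lambda,\gamma)$-rigid set, call $J$ a *long leaf*. If not, delete the first cell for which this fails, and treat the two remaining intervals $J'$ and $J''$. Both have length at most $(1-\eta)\lambda$. By (1) and Lemma IV.3,
$$|V[J]-V[J']-V[J'']|\le w+\gamma\lambda\le2\gamma\lambda .$$
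Intervals at one depth are disjoint, and splitting occurs at no more than $L/\eta$ depths. Thus
$$\Big|V(\nu)-V(0)-\sum_{\text{leaves }J}V[J]\Big|\le2\eta n. \tag{9}$$

**Step 2: one trial.** For a token $j$, let $\mathcal G(j)$ consist of all indices $i\in\{1,\dots,n\}$ such that $w\mid i$ and $|i-j|\le2w/\gamma$ for some power of two $w$ with $1\le w\le n$. Then $|\mathcal G(j)|\le5L/\gamma$.

This set contains the cell endpoints of every interval of Step 1 that contains $j$. It also contains all tokens of a short leaf containing $j$. So the chain and the values of $t$ on $\mathcal G(j)$ determine the leaf containing $j$, or show that $j$ was deleted. The set $\mathcal G(j)$ itself does not depend on the chain.

Set $h=\eta\gamma^3/400$, and let $\ln F$ be the bound (5) with $m=2/\gamma$. Then $\ln F$ is at most a fixed power of $L/\eta$, and the error in Lemma IV.4 is at most $\eta\lambda$.

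A trial draws $j$ uniformly and probes $j$ and $\mathcal G(j)$. If $d\ge1$, it also runs, for every pair $i<i'$ in $\mathcal G(j)$, an independent probe of order $d-1$ on the tokens $(i,i']$. These probes use the same $\eta$ and failure probability $\eta/F$. The trial returns a number $\chi\in[0,1]$:

- If $j$ was deleted, $\chi=0$.
- If $j$ lies in a short leaf $J$, then $\chi=V[J]/|J|$.
- If $j$ lies in a long leaf $J$ with $J^\circ=(i,i']$ and $t(i)=t(i')$, then $\nu_{J^\circ}$ is known, and $\chi=V[J^\circ]/|J|$. For $d=0$ every long leaf is of this kind, since only the empty set is rigid.
- For any other long leaf, apply Lemma IV.4 to the slots of the cell endpoints, which are known. Estimate every $V_{\alpha\beta}(\nu_{J^\circ})$ from the sketch of $(i,i']$. Take the min-max of the estimates, subtract $V(0)$, divide by $|J|$ and clip to $[0,1]$.

In the last case, condition on $j$. By induction and a union bound, with probability at least $1-\eta$ all the estimates have error at most $10d\eta|J|$. In that event
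$$\big|\chi-V[J]/|J|\big|\le10d\eta+\eta+4\eta .$$
Otherwise the error is at most $1$. Over all four cases, therefore,
$$\Big|\mathbb E\chi-\frac1n\sum_{\text{leaves }J}V[J]\Big|\le(10d+6)\eta. \tag{10}$$

**Step 3: averaging.** Let $\bar\chi$ be the mean of $\lceil\ln(2/\delta)/(2\eta^2)\rceil$ independent trials, and put $\hat V=V(0)+n\bar\chi$. By (9), (10) and Hoeffding's inequality, the error is at most $(10d+9)\eta n$ with probability at least $1-\delta$.

The length of one trial is at most
$$1+5L/\gamma+(5L/\gamma)^2(L/\eta)^{Cd}\ln(2F/\eta).$$
Pad all trials to equal length by repeating an index. The total length is at most $(L/\eta)^{Cd}\ln(2/\delta)$ times a fixed power of $L/\eta$. That power depends neither on $d$ nor on the constant $C$ of this proposition, so a large enough $C$ closes the induction. ∎

The estimators are not claimed to be efficiently computable. The algorithm never evaluates them.

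**Theorem IV.6** (decoupling in time). *Let $S\ge2$, $d\ge0$ and $0<\varepsilon\le1/2$. There is a finite set $\mathcal A$ of labels with*
$$\ln|\mathcal A|\le\Lambda:=\Big(\frac{(d+1)\lceil\log_2S\rceil}{\varepsilon}\Big)^{C(d+1)},$$
*and for every $\mu\in\mathcal P$ there is a random word $(\ell_1,\dots,\ell_S)\in\mathcal A^S$, whose law does not depend on any device, with the following property. Every device satisfying Assumption 1 has maps $\varphi^i_s:\mathcal A\to[0,1]$, independent of $\mu$, such that:*

1. *$(\varphi^i_1(\ell_1),\dots,\varphi_S^i(\ell_S))\in Y_i$ for every realization of the word;*
2. *$\mathbb E\,|\varphi^i_s(\ell_s)-r^i_s(\mu)|\le\varepsilon$ for every slot $s$.*

*In particular, $\mathbb E\sum_s\mu_s\varphi^i_s(\ell_s)\le q_i(\mu)+3\varepsilon$.*

*Proof.* Put $\tau=\theta/(2\kappa)$ and $\eta=\tau/(11(d+1))$, and round $\mu$ to $\nu$ as in Section III-B. For each bisected interval $I$, record $\nu(I)$. If $\nu(I)>0$, also record an independent sketch of the restriction of $\nu$ to $I$, from Proposition IV.5 with failure probability $\theta/M$.

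The label $\ell_s$ lists the records of the at most $H$ bisected intervals containing $s$. If $R$ bounds the probe lengths, there are at most $((n_0+1)(n_0S)^R)^H$ labels. The quantities $1/\eta$, $\ln(M/\theta)$ and $\ln(n_0S)$ are bounded by fixed powers of $(d+1)H/\varepsilon$. This gives the bound on $|\mathcal A|$.

Fix an interval $I$ with $\nu(I)>0$, its boundary states and a net point $z$. Then $\nu(I)\Phi(z)$ is the value of a problem that has the form of a chain of order $d$, except that its stage sets need not be polytopes. Choose finitely many of its trajectories whose load profiles are $\eta$-dense, in the maximum norm, among all its profiles. Replace each stage set by the convex hull of the corresponding stages of these trajectories. This gives a chain that does not depend on $\nu$ and whose value differs by at most $\eta\nu(I)$. So the record of $I$ determines an estimate of $\Phi(z)$ with error at most $\tau$, except with probability $\theta/M$.

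Run the bisection procedure with the estimated scores in place of the true ones. Its draws are still made from nets of compatible states, so it always produces a trajectory. Given the records, its mean load profile therefore belongs to $Y_i$. The mean load in slot $s$ depends only on the records of the intervals containing $s$. Call it $\varphi^i_s(\ell_s)$, and set $\varphi_s^i=0$ on labels that never occur. This proves (1).

For (2), couple the true and the modified procedure along the intervals containing $s$. Suppose they agree until they reach $I$. The sketch of $I$ is independent of what has happened so far. With probability at least $1-\theta$, all estimated scores on the common net are within $\tau$ of the true ones. The two drawing probabilities of each net point are then within a factor $e^{2\kappa\tau}$. Hence the draws can be coupled to differ with probability at most $2\kappa\tau=\theta$.

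The two loads in slot $s$ thus differ with probability at most $2\theta H=\varepsilon$, which proves (2). The last assertion follows from Lemma IV.1. ∎

The guarantee for the algorithm now follows from a union bound over labels.

**Theorem IV.7.** *Let Assumption 1 hold, and let $0<\varepsilon\le1/2$ and $0<\delta<1$. Run One-Sweep Min-Max with*
$$k\ge\frac{\Lambda+\ln(2S/\delta)}{2\varepsilon^2}.$$
*The algorithm uses $D$ communication rounds in total, each message contains $k$ tickets and $k$ models, and every output schedule is feasible. With probability at least $1-\delta$, the following hold simultaneously for all $b\in\mathbb R^S$:*

1. *$\max_s\big(b_s+\frac1N\sum_ig_{is}(x_s^i)\big)\le P^\star(b)+9\varepsilon$;*
2. *$|\hat P-P^\star(b)|\le6\varepsilon$;*
3. *the value of (3) for the sampled fleet $i_1,\dots,i_k$ is within $5\varepsilon$ of $P^\star(b)$.*

*Proof.* The claims on communication and feasibility hold by construction. By Hoeffding's inequality, with probability at least $1-\delta$,
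$$\Big|\frac1k\sum_j\varphi_s^{i_j}(a)-\frac1N\sum_i\varphi^i_s(a)\Big|\le\varepsilon\qquad\text{for all }s\text{ and all }a\in\mathcal A .$$
Assume this event, which does not involve $b$. Write $\bar r=\frac1N\sum_ir^i$. For any price, average the inequality over the label $\ell_s$ and apply Theorem IV.6 to both sums. This gives
$$\|\hat r(\mu)-\bar r(\mu)\|_\infty\le3\varepsilon\qquad\text{for all }\mu\in\mathcal P. \tag{11}$$
By (11) and Lemma IV.1, the sample and network averages of $q_i(\mu)$ differ by at most $5\varepsilon$ on $\mathcal P$. Claim 3 follows from (4).

For every $y\in[0,1]^S$ we have $\max_s(b_s+y_s)=\max_s(\tilde b_s+y_s)$. In particular $P^\star(\tilde b)=P^\star(b)$. The entries of the vectors $G(t)$ lie in an interval of length $2$. Proposition II.2, (11), Lemma IV.1 and (4) give
$$\hat P\le\frac1T\sum_t\big\langle\mu(t),\tilde b+\bar r(\mu(t))\big\rangle+4\varepsilon\le P^\star(b)+6\varepsilon .$$
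By feasibility and (11), the peak of the output schedules lies between $P^\star(b)$ and $\hat P+3\varepsilon$. Claims 1 and 2 follow. ∎

**Remark IV.8** (other objectives). The same sweep serves every objective $\Psi$ of the average load that is coordinatewise nondecreasing and $1$-Lipschitz in the maximum norm, convex or not. Claim 3 with $b=-y$ shows that for each average profile $y$ of the network, the sample has an average profile that is at most $y+5\varepsilon$. The nodes select, by a common rule, a minimizer $\hat y$ of $\Psi$ for the sample, and schedule with $b=-\hat y$. By claims 1 and 3, the resulting load is at most $\hat y+14\varepsilon$. So $\Psi$ is within $19\varepsilon$ of its optimum.

**Remark IV.9** (local computation). Exact evaluation of a response enumerates up to $M^H$ sequences of draws per slot. If the nodes share a random tape and a bound on $N$, they can instead average $\lceil\ln(2NS(n_0+1)^S/\delta)/(2\varepsilon^2)\rceil$ runs of the bisection. Apart from constructing nets, each run solves at most $S(M+1)$ convex programs. A union bound over nodes, slots and rounded prices shows that, with probability $1-\delta$, all these averages are within $\varepsilon$ of the responses. Claim 1 then holds with $14\varepsilon$, with probability at least $1-2\delta$.

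## V. Examples and Lower Bounds

The thermal loads of [1] satisfy Assumption 1 with $d=1$, and each model consists of $S+O(1)$ numbers. For fixed $\varepsilon$ and $\delta$, a message therefore contains $S(\log S)^{O(1)}$ numbers, whatever the size of the network. The same holds for linear buildings with a fixed number of temperatures, ramp limits and cumulative budgets, since each of these adds one state.

The number of rounds cannot be reduced in general. Suppose half of the nodes are at distance $D$ from a given node. Changing their loads from $0$ to $1$ changes $P^\star$ by $1/2$, and the given node cannot detect this in fewer than $D$ rounds.

We next bound the number of representatives from below. Call a fleet *irreducible* if, for every probability weighting supported on at most $N/2$ nodes, some $b\in\{0,1\}^S$ makes the weighted version of (3) have value at most $P^\star(b)-1/4$.

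**Theorem V.1.** *There are irreducible fleets satisfying Assumption 1 with the following parameters:*

1. *$d=0$ and $S=2^N$, for every $N\ge2$;*
2. *$N=m^L$, $S=Q^{L+1}$ and $d=LQ^2$, for all integers $m\ge2$, $L\ge1$ and every prime $Q\ge2mL$.*

*Proof.* Take $g_{is}(x)=x$. It suffices to find, for every set $E$ of nodes, a nonempty set $A$ of slots with two properties. Each node in $E$ has a schedule that vanishes on $A$, and every schedule of any other node has mean at least $1/2$ on $A$. Indeed, for $b=\mathbf 1_A$ and $|E|\le N/2$, any weighting of $E$ attains peak $1$, while $P^\star(b)\ge5/4$.

For part 1, index the slots by subsets of nodes. In slot $E$, node $i$ has the fixed load $0$ if $i\in E$ and $1$ otherwise. Take $A=\{E\}$.

For part 2, index the nodes by $i\in\{0,\dots,m-1\}^L\subset\mathbb F_Q^L$. Index the slots by $(t,a)\in\mathbb F_Q^L\times\mathbb F_Q$, in lexicographic order. Consider the tree of words over $\mathbb F_Q$ of length at most $L$.

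Node $i$ chooses a probability vector $\rho_t$ on $\mathbb F_Q$ for each word $t$. At the root, $\rho_t$ must be the point mass at $1$. At each word $t$ of length $l<L$, there must exist a random polynomial $\psi$ of degree less than $m$ such that
$$\psi(i_{l+1})\sim\rho_t,\qquad\psi(c)\sim\rho_{tc}\quad\text{for all }c\in\mathbb F_Q. \tag{12}$$
This is a polyhedral constraint on $\rho_t$ and the vectors of its children. All constraints can be met with $\psi\equiv1$. The load in slot $(t,a)$ is $1-\rho_t(a)$.

As the state in slot $(t,a)$, take the vectors of the $Q$ children of each of the $L$ proper prefixes of $t$. This makes $LQ^2$ numbers. The stage constraint imposes the root condition and (12) at these prefixes, defines the load, and copies the entries that belong to prefixes shared with the previous slot. The slots below any prefix are consecutive, so this is a model of order $LQ^2$.

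Given $E$, let $F$ be the polynomial of degree less than $m$ in each of $L$ variables that equals $\mathbf 1_E$ on the set of nodes. Put $A=\{(t,F(t)):t\in\mathbb F_Q^L\}$. For node $i$ and a word $t$ of length $l$, write
$$F_t=F(t,i_{l+1},\dots,i_L),\qquad\psi_t(c)=F_{tc}\quad(l<L).$$
Then $\psi_t$ has degree less than $m$, and $\psi_t(i_{l+1})=F_t$.

If $i\in E$, the point masses at the values $F_t$ are feasible and give zero load on $A$.

If $i\notin E$, then $\rho_t(F_t)=0$ at the root. In (12), the event $\psi=\psi_t$ has probability at most $\rho_t(F_t)$. Any other $\psi$ agrees with $\psi_t$ at fewer than $m$ points. Hence
$$\frac1Q\sum_c\rho_{tc}(F_{tc})\le\rho_t(F_t)+\frac mQ .$$
The mean of $\rho_t(F(t))$ over the leaves is therefore at most $Lm/Q\le1/2$, as required. ∎

Part 1 shows that some growth with $\log S$ is unavoidable.

In part 2, take $m=2$ and a prime $Q\in[4L,8L]$. Then $d\le64L^3$ and $\log S=O(L\log(2L))$, while more than $2^{L-1}$ representatives are needed. So claim 3 of Theorem IV.7 cannot hold with $k$ polynomial in $d$, $\log S$ and $1/\varepsilon$.

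Next fix an integer $c\ge1$, and take $m=L^c$ and a prime $Q\in[2mL,4mL]$. As $L\to\infty$, we get $d\le(\log_2S)^{2c+3}$ and $N=S^{c/(c+1)-o(1)}$.

These bounds concern subfleets. The last one applies to arbitrary encodings and uses a coding construction in the spirit of [6]. For comparison, if models of fixed order have $O(S)$-bit descriptions, Theorem IV.7 summarizes $P^\star$ to any fixed accuracy in $S(\log S)^{O(1)}$ bits.

**Proposition V.2.** *For large $S$ there is a family of convex subsets of $[0,1]^S$, each specified by at most $S$ bits, with the following property. Any encoding of fleets from this family that determines $P^\star(b)$ with error below $1/20$ for all $b$ needs $\Omega(S^2)$ bits in the worst case.*

*Proof.* Choose sets of slots uniformly at random. Hoeffding's inequality and a union bound give an even $n=\Omega(S)$, with $n\le S$, and sets $A_a$, $a\in\mathbb F_2^n$, such that $|A_a\setminus A_{a'}|\ge S/5$ whenever $a\ne a'$. For $i\in\mathbb F_2^n$, let
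$$X_i=\operatorname{conv}\{\mathbf 1-\mathbf 1_{A_a}:a\cdot i=0\},\qquad g_{is}(x)=x .$$
Let the fleet consist of all $i$ in a subspace $E$ of dimension $n/2$.

If $a\perp E$, then $P^\star(\mathbf 1_{A_a})=1$. Otherwise half of the nodes have mean load at least $1/5$ on $A_a$, and $P^\star(\mathbf 1_{A_a})\ge11/10$. The encoding therefore determines $E$, and there are at least $2^{n^2/4}$ such subspaces. ∎

## VI. Conclusions

For convex local dynamics of fixed order and bounded loads, both couplings in distributed peak minimization can be removed up to an additive error. Short labels separate the time slots. A polylogarithmic sample of devices then lets every node schedule itself, for every base load, after a single sweep of the network. This fails for dynamics whose order is a sufficiently large power of $\log S$.

Two quantitative questions remain open. One is whether $O(\log S)$ representatives suffice for fixed order and accuracy. The other is the exact growth with the order, which our bounds place between $2^{\Omega(d^{1/3})}$ and $(d\log S)^{O(d)}$.
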